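# The Entropy Needed to Learn Assignments that Maximize Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

How unpredictable must an ad display be in order to compete with the best fixed display? Can a short random seed replace the independent coins of an online algorithm? We study these questions for the problem of repeatedly assigning one of $m$ items to each of $K$ positions under monotone submodular rewards. For linear rewards, $\log m+O(1)$ random bits suffice, whatever the value of $K$. For submodular rewards and $K=o(\log m/\log\log m)$, we show that the best ratio attainable with $s$ bits per round is exactly $\min\{1,s/(K\log m)\}+o(1)$, even with unlimited computation. For arbitrary $K$, *every* constant ratio requires $\Omega(\log m\cdot\min\{K,\log m/\log\log m\})$ bits, and this is tight up to factors polylogarithmic in $K$. The lower bounds come from a construction that turns the Shannon code lengths of an arbitrary distribution on sets into an exactly monotone submodular function.

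## 1 Introduction

Suppose a search engine has $K$ slots on a page and $m$ candidate ads for each slot. On every round it fills the slots and collects a reward, which is a monotone submodular function of its choices. Golovin, Krause and Streeter [9] introduced this problem and gave an algorithm, TGBANDIT, that asymptotically earns a $1-1/e$ fraction of the reward of the best fixed assignment. TGBANDIT randomizes each position separately, so the page it displays can carry $K\log m$ bits of entropy.

There are good reasons to suspect that most of these bits are unnecessary. In click-through-rate models, all positions can share a single random number. The offline problem has a deterministic $(1-1/e-\varepsilon)$-approximation [3]. For unconstrained submodular maximization, the uniformly random set can be replaced by one polynomial-size family that works for all functions at once [1]. The only lower bound we know of for the online problem is the $\log m$ bits that one position already requires.

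We show that in the regime of sponsored search, with few slots and many ads, the suspicion is wrong. An algorithm that uses an $\eta$ fraction of the $K\log m$ bits can guarantee an $\eta$ fraction of the optimum and no more. In particular, the guarantee of TGBANDIT requires $(1-1/e-o(1))K\log m$ bits. No way of correlating the positions does asymptotically better than leaving some of them empty.

Our contributions are: (*i*) a *submodular description length*, which gives a hard reward function for every low-entropy distribution, with no assumption on its structure; (*ii*) the exact tradeoff between randomness and ratio for few positions, and a lower bound for every constant ratio and every $K$; and (*iii*) a construction showing that these results are nearly the best possible when $K$ is large.

## 2 Assignment learning with few random bits

**The Online Problem.** Let $P_1,\dots,P_K$ be disjoint sets of $m\ge4$ items each, and let $\mathcal V$ be their union. An assignment $S\subseteq\mathcal V$ is *feasible* if it has at most one item in each $P_k$, and *full* if it has exactly one. We write $\mathcal P$ for the set of feasible assignments, $S+a$ for $S\cup\{a\}$, and $f(a\mid S)$ for $f(S+a)-f(S)$. Logarithms are to base 2.

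On round $t$ the algorithm selects $S_t\in\mathcal P$ and earns $f_t(S_t)$, where $f_t:2^{\mathcal V}\to[0,1]$ is monotone submodular. It *attains ratio* $\alpha$ if, uniformly over adversaries,

$$\alpha\cdot\max_{S\in\mathcal P}\mathbb E\Big[\sum_{t=1}^T f_t(S)\Big]-\mathbb E\Big[\sum_{t=1}^T f_t(S_t)\Big]\le o(T).$$

The algorithm knows $T$, sees all of $f_t$ after round $t$, and has unlimited computation. Our lower bounds therefore also apply to efficient algorithms and to bandit feedback.

**Two Budgets.** In the *seed model*, the algorithm has $s$ fair bits for its entire run, and the sequence $f_1,\dots,f_T$ is fixed in advance. In the *rate model*, it reads at most $sT$ fair bits in expectation, and $f_t$ may depend on $S_1,\dots,S_{t-1}$. Let $\alpha_{\rm seed}(s)$ and $\alpha_{\rm rate}(s)$ be the suprema of the attainable ratios. Both are at most 1.

**Standard Tools.** Our algorithms use three facts.

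- **(F1)** For any finite action set, Hedge [8] computes a distribution $p_t$ deterministically from $f_1,\dots,f_{t-1}$. On every sequence, its total mean reward is at least that of the best action, minus $o(T)$.
- **(F2)** Let $p$ be a distribution on $N$ points and let $M\ge N/\varepsilon$. A uniform element of $[M]$ can be mapped so that each point $x$ has probability at least $(1-\varepsilon)p(x)$. To do so, give $x$ at least $\lceil(1-\varepsilon)Mp(x)\rceil$ preimages.
- **(F3)** If $f\ge0$ is monotone submodular and a random $S'\subseteq S$ contains each element of $S$ with probability at least $q$, then $\mathbb E f(S')\ge qf(S)$. This follows by expanding both values into marginals in a fixed order.

A rule that maps $f_1,\dots,f_{t-1}$ and $s$ bits to an assignment works in both models: reuse the bits in the first, and draw new ones in the second. For linear rewards, we can run Hedge at each position and apply (F2) with the same bits everywhere. This attains ratio $1-\varepsilon$ with $s=\lceil\log(m/\varepsilon)\rceil$.

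## 3 A submodular description length

Given the distribution $\mu$ of the algorithm's next assignment, the adversary wants a function that is small on samples from $\mu$ and large on most assignments. The code length $\log(1/\mu(S))$ has these properties when $\mu$ has low entropy, but it is far from submodular.

A small example shows the difficulty. Let $K=2$, so that the support of $\mu$ is a bipartite graph, and give every item value 1. We would like every edge to have value 1 and most other pairs to have value 2. But monotonicity and submodularity force $f(\{a,b\})-1$ to satisfy the triangle inequality. If the graph is connected and all edges have value 1, then so do all pairs. Low values spread through overlapping sets, and we have no control over how the algorithm's sets overlap.

The following theorem contains this spread at a small cost per item. The cost does not depend on the size of the ground set.

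**Theorem 1.** *For every $H\ge2$ there is $\tau=O(\sqrt{H\log H})$ with the following property. For every finite set $V$ and every distribution $\mu$ on $2^V$, there is a monotone submodular $f:2^V\to[0,H]$ with $f(\emptyset)=0$ such that*

$$f(S)\le\log\frac1{\mu(S)}+\tau|S|\quad\text{for all }S\subseteq V,\tag{3.1}$$

$$\sum_{S\ne\emptyset:\ f(S)<H}2^{-f(S)}\le1.\tag{3.2}$$

Inequality (3.2) is Kraft's inequality, and it implies that few sets have small value. We prove the theorem from two lemmas. Lemma 2 finds a code whose lengths are nearly monotone and nearly submodular on small sets, and Lemma 3 removes the error. Throughout, $L\ge2$ is an integer,

$$\mathcal X=\{S\subseteq V:|S|\le L\},\qquad\lambda=2\log(4L)\ge6.$$

### 3.1 A nearly submodular code

**Lemma 2.** *There is $h:\mathcal X\to[0,\infty)$ with $\sum_{S\in\mathcal X}2^{-h(S)}\le1$, $h(\emptyset)\le3$ and $h(S)\le\log(1/\mu(S))+2$, such that*

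$$h(C+a)\ge h(C)-\lambda,\tag{3.3}$$

$$h(C+a+b)+h(C)\le h(C+a)+h(C+b)+\lambda\tag{3.4}$$

*for distinct $a,b\notin C$, whenever the sets involved lie in $\mathcal X$.*

*Proof.* For a strictly positive measure $\nu$ on $\mathcal X$ of total mass at most 1, define two measures on $\mathcal X$:

$$(D\nu)(C)=\frac1L\sum_{a\notin C}\nu(C+a),\qquad (U\nu)(S)=\sum_{\substack{a,b\in S\\a\ne b}}\frac{\nu(S\setminus\{a\})\,\nu(S\setminus\{b\})}{L^2\,(D\nu)(S\setminus\{a,b\})}.$$

Here $\nu$ is zero outside $\mathcal X$, and every denominator that occurs is positive. Informally, $D$ deletes an item, while $U$ deletes an item and then adds two independent guesses of what was deleted.

The mass of $D\nu$ is $\frac1L\sum_S|S|\nu(S)\le1$. Grouping the terms of $U\nu$ by $C=S\setminus\{a,b\}$, we see that each group sums to at most

$$\frac{\big(\sum_{a\notin C}\nu(C+a)\big)^2}{L^2(D\nu)(C)}=(D\nu)(C).$$

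So $U\nu$ also has mass at most 1.

Let $\rho$ be a strictly positive distribution on $\mathcal X$ with $\rho(\emptyset)\ge1/2$. The map

$$\nu\mapsto\tfrac14\big(\mu|_{\mathcal X}+\rho+D\nu+U\nu\big)$$

is continuous on the nonempty compact convex set $\{\nu:\nu\ge\rho/4,\ \sum_S\nu(S)\le1\}$, and sends this set into itself. By Brouwer's theorem it has a fixed point $\nu$. Put $h=\log(1/\nu)$.

The first three claims follow from $\sum_S\nu(S)\le1$, $\nu\ge\rho/4$ and $\nu\ge\mu|_{\mathcal X}/4$. Next,

$$\nu(C)\ge\frac{(D\nu)(C)}4\ge\frac{\nu(C+a)}{4L},$$

which gives (3.3). Finally,

$$\nu(C+a+b)\ge\frac{\nu(C+a)\,\nu(C+b)}{4L^2(D\nu)(C)}\ge\frac{\nu(C+a)\,\nu(C+b)}{16L^2\,\nu(C)},$$

which gives (3.4). □

### 3.2 Removing the error

**Lemma 3.** *Let $h$ be as in Lemma 2, and suppose $H\le\lambda L^2/2$. There is a monotone submodular $f:2^V\to[0,H]$ with $f(\emptyset)=0$ and $f=H$ outside $\mathcal X$, such that for all nonempty $S\in\mathcal X$,*

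$$\min\{h(S),H\}\le f(S)\le h(S)+\lambda L|S|.$$

*Proof.* For $S\in\mathcal X$ let

$$g(S)=h(S)-h(\emptyset)+\lambda\sum_{i=0}^{|S|-1}(L-i).$$

As a function of $|S|\le L$, the last term has increments at least $\lambda$ and second differences $-\lambda$. By (3.3) and (3.4), within $\mathcal X$ we therefore have

$$0\le g(a\mid C)\qquad\text{and}\qquad g(a\mid C+b)\le g(a\mid C).$$

Also $g(\emptyset)=0$. Since $0\le h(\emptyset)\le3\le\lambda L/2$, nonempty sets satisfy $h(S)\le g(S)\le h(S)+\lambda L|S|$. Sets of size exactly $L$ satisfy

$$g(S)\ge\lambda L(L+1)/2-3\ge H.$$

Define $f=\min\{g,H\}$ on $\mathcal X$ and $f=H$ elsewhere. Then $f$ is monotone and obeys the stated bounds. For submodularity it suffices to check that $f(a\mid C+b)\le f(a\mid C)$.

If $|C|\ge L-1$, the left side is zero. Otherwise all four sets lie in $\mathcal X$. The increment of $g$ at $C+b$ is no larger than the increment at $C$, and it starts from a value that is no smaller. Truncation at $H$ therefore preserves the inequality. □

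*Proof of Theorem 1.* Let $L\ge2$ be the least integer with $L^2\log(4L)\ge H$, and put $\tau=\lambda L+2$. Then $L=O(\sqrt{H/\log H})$ and $\tau=O(\sqrt{H\log H})$. Take $f$ from Lemma 3.

For nonempty $S\in\mathcal X$, (3.1) follows from the upper bounds in the two lemmas. It is trivial for $S=\emptyset$, and for $|S|>L$ it holds because $H\le\tau|S|$. Every set counted in (3.2) lies in $\mathcal X$ and has $f(S)\ge h(S)$, so (3.2) follows from Lemma 2. □

## 4 Lower bounds for online learning of assignments

We now let the adversary apply Theorem 1 to the algorithm's own distribution on each round.

**Theorem 4.** *For every integer $1\le k\le K$, both $\alpha_{\rm seed}(s)$ and $\alpha_{\rm rate}(s)$ are at most*

$$\frac{s}{k\log m}+O\left(\sqrt{\frac{k\log(k\log m)}{\log m}}\right).$$

*This holds even if the algorithm may select any $K$ or fewer items of $\mathcal V$, regardless of their positions.*

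We first treat a single round. Put $H=k\log m$, and let $\tau$ be as in Theorem 1.

**Lemma 5.** *Let $\mu$ be a distribution on sets of at most $K$ items, and let $I$ be a uniformly random full assignment. There is a monotone submodular $f:2^{\mathcal V}\to[0,1]$ such that*

$$\mathbb E f(I)\ge1-\frac1H,\qquad f(S)\le\frac{\log(1/\mu(S))+k\tau}{H}\quad\text{whenever }|S|\le K.$$

*Proof.* For each set $J$ of $k$ positions, let $\mathcal V_J=\bigcup_{j\in J}P_j$. Apply Theorem 1 to the law of $S\cap\mathcal V_J$ for $S\sim\mu$, and call the result $f^J$. Let $f(S)$ be the average over $J$ of $f^J(S\cap\mathcal V_J)/H$.

The trace $S\cap\mathcal V_J$ has probability at least $\mu(S)$, and its size averages at most $k$ over $J$. Thus (3.1) gives the upper bound.

The trace $I\cap\mathcal V_J$ is uniform on $m^k=2^H$ nonempty sets. By (3.2), the mean of $2^{-f^J}$ over these sets is at most $2\cdot2^{-H}$. By Jensen's inequality, the mean of $f^J$ is at least $H-1$. □

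*Proof of Theorem 4.* In the seed model, define the functions inductively before play begins. Once $f_1,\dots,f_{t-1}$ are fixed, $S_t$ is a function of the seed. Obtain $f_t$ by applying Lemma 5 to its law. Every possible value of $S_t$ has probability at least $2^{-s}$, so $f_t(S_t)\le(s+k\tau)/H$ for every seed.

In the rate model, apply Lemma 5 to the conditional law of $S_t$ given $S_1,\dots,S_{t-1}$. This adversary is deterministic, so the transcript $(S_1,\dots,S_T)$ is a function of the bits read. The possible strings of bits read form a prefix-free set, so the transcript has entropy at most $sT$. By the chain rule, the conditional entropies of the $S_t$ sum to at most $sT$.

In both models, then, the expected reward is at most $T(s+k\tau)/H$. Averaging over $I$ shows that some fixed assignment has expected reward at least $T(1-1/H)$. Any attainable ratio $\alpha\le1$ therefore satisfies $\alpha H\le s+k\tau+1$. Substituting $H$ and $\tau$ gives the result. □

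With few positions, this bound is asymptotically exact.

**Corollary 6.** *Let $m\to\infty$ with $K=o(\log m/\log\log m)$, and put $\eta=\min\{1,s/(K\log m)\}$. Then*

$$\alpha_{\rm rate}(s)=\eta+o(1),\qquad \eta-\frac1K-o(1)\le\alpha_{\rm seed}(s)\le\eta+o(1).$$

*Proof.* The upper bounds are Theorem 4 with $k=K$. For the lower bounds, let $b=\lceil\log\log m\rceil$.

In the rate model, run Hedge on the full assignments. On each round, spend $b$ bits on a coin whose bias $q$ is a multiple of $2^{-b}$. On heads, sample from Hedge through (F2) using $\lceil K\log m\rceil+b$ bits. On tails, select $\emptyset$. This attains ratio $(1-2^{-b})q$ and uses at most $qK\log m+2b+1$ bits per round in expectation. We can thus take $q=\eta-o(1)$, unless $s<2b+1$, in which case $\eta=o(1)$.

In the seed model, let $j=\min\{K,\lfloor(s-K-b)/\log m\rfloor\}$. Then $j/K\ge\eta-1/K-o(1)$, so we may assume $j\ge1$. Run Hedge on the assignments that fill exactly $j$ positions. There are at most $2^Km^j$ of them. By (F3), the best of them earns at least a $j/K$ fraction of the optimum. By (F2), we attain ratio $(1-2^{-b})j/K$. □

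**Corollary 7.** *Fix $\alpha>0$. For all sufficiently large $m$ and all $K$, attaining ratio $\alpha$ in either model requires*

$$s=\Omega\left(\alpha\log m\cdot\min\Big\{K,\ \frac{\alpha^2\log m}{\log\log m}\Big\}\right).$$

*Proof.* Take $k=\min\{K,\lfloor c\alpha^2\log m/\log\log m\rfloor\}$ for a small absolute constant $c$. The error term in Theorem 4 is then at most $\alpha/2$. □

**Fixed menus.** Applied to a uniform distribution, Lemma 5 bounds the value of every member of a family simultaneously. Let $K,m\to\infty$, and take any family of $m^{O(1)}$ assignments. Letting $k$ grow slowly, we obtain a monotone submodular function on which the *best* member of the family earns an $o(1)$ fraction of the *mean* value of a random assignment. For $K\ge\log m$, Lemma 5 with the $k$ of Corollary 7 shows that a constant fraction requires $m^{\Omega(\log m/\log\log m)}$ members. So random assignments have no polynomial-size substitute of the kind that [1] provides for uniformly random sets.

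**Other constraints.** The last sentence of Theorem 4 extends Corollary 7 to the problem of selecting $K$ out of $n$ items [17], with $m=\lfloor n/K\rfloor$.

More generally, let the actions be any $2^H\ge4$ nonempty sets of size at most $K$. Apply Theorem 1 directly to the algorithm's distribution, and use the coin of Corollary 6 with $b=\lceil\log H\rceil$ and an arbitrary action on tails. The same proofs give

$$\alpha_{\rm rate}(s)=\min\{1,s/H\}\pm O\big(K\sqrt{(\log H)/H}\big).$$

When $H/\log H\gg K^2$, the constraint matters only through the number of feasible sets. This covers, for example, rankings in which no ad may appear twice.

## 5 Many positions

Corollary 6 stops near $K=\log m$, and the bound of Corollary 7 stops growing there. The next theorem shows that the problem itself changes at about this point.

**Theorem 8.** *For every $\varepsilon>0$ and $K\ge2$, ratio $1-1/e-\varepsilon$ is attainable in both models with*

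$$s=O_\varepsilon\big(\log^2m\cdot\log^2K\cdot\log\log(Km)\big).$$

Hedge with (F2) also gives a constant ratio using $K\log m+O(1)$ bits. Hence, for every fixed $0<\alpha<1-1/e$, the number of bits needed is

$$\log m\cdot\min\{K,\log m\}$$

up to factors polylogarithmic in $K$.

Theorem 8 also shows that Corollary 6 fails once $K\gg\log m\,(\log\log m)^3$. Likewise, the overhead $\tau$ in Theorem 1 cannot be reduced to $H^{1/2-c}$ for any constant $c>0$. If it could, the proof of Theorem 4 with $k=K=\lceil\log^{1+c}m\rceil$ would contradict Theorem 8.

The algorithm uses a sample space built from nearly orthogonal Gaussians, a device used for submodular functions by Adamczyk, Ueltzen and Vondrák [1]. We need a version for large alphabets, which we prove in Appendix A.

**Lemma 9.** *For $0<\varepsilon<1/2$ there are $M\ge m/\varepsilon$ and a random assignment $\hat R$ of one label in $[M]$ to each position, with the following properties. The logarithm of its support size is $O_\varepsilon(\log^2m\log^2K\log\log(Km))$. For every monotone submodular $f\ge0$ on $[K]\times[M]$,*

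$$\mathbb E f(\hat R)\ge(1-O(\varepsilon))\,\mathbb E f(I),$$

*where $I$ assigns independent uniform labels.*

*Proof of Theorem 8.* Run Hedge on the full assignments, and let $x_a$ be the probability that its current distribution selects item $a$. By (F2), there is a map $\pi$ from the labels of each position $k$ to $P_k$ under which item $a$ has probability at least $(1-\varepsilon)x_a$. Select $\pi(\hat R)$, sampling $\hat R$ through (F2). The function $R\mapsto f_t(\pi(R))$ is monotone submodular, so we earn at least $(1-O(\varepsilon))\mathbb E f_t(\pi(I))$.

Let $Y$ contain each item $a$ independently with probability $(1-\varepsilon)x_a$. Given any choices $C$ at the other positions, the expected marginal value of $Y\cap P_k$ is at most $\sum_{a\in P_k}(1-\varepsilon)x_af_t(a\mid C)$. Replacing one position at a time therefore gives $\mathbb E f_t(\pi(I))\ge\mathbb E f_t(Y)$.

The correlation gap inequality [4] states that $\mathbb E f_t(Y)\ge(1-1/e)\mathbb E f_t(X)$ for every random set $X$ with the same marginals as $Y$. Take $X$ to be Hedge's assignment with each item kept with probability $1-\varepsilon$. Now (F3) and (F1) give ratio $1-1/e-O(\varepsilon)$, and we rescale $\varepsilon$. □

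This algorithm serves to show tightness. We make no claim about its running time.

## 6 Related Work

Online submodular maximization was studied for sets by Streeter and Golovin [17] and for assignments in [9]. Later work treated general matroids and improved the regret [10, 12]. These papers do not limit randomness. Our rate model and its chain-rule argument follow the theory of repeated games with bounded entropy [15]. The seed model has recently been studied for paging [18].

The constructions closest to Theorem 1 are those of Balcan and Harvey [2], whose matroids have low rank on a prescribed family, and of Dobzinski and Vondrák [7], whose functions have high value on one. Both require the family to have expansion or small intersections. In our setting the algorithm chooses the family, so neither assumption is available. For unconstrained maximization, Chekuri, Ueltzen and Vondrák [5] show that bounded independence does not suffice for a constant ratio, while [1] finds polynomial-size families that do. Lemma 5 applies to all small families.

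The ingredients of Section 3 have precedents. Kolmogorov complexity is submodular up to logarithmic terms [11], which suggested using a code length. The operator $U$ is a conditionally independent copy, as in [19]. Repairing approximate submodularity with a concave function of cardinality is a standard idea; see [6] for a study of such repairs. To our knowledge, the fixed-point construction and the resulting entropy bounds are new.

Besides the Gaussian construction of [1], Appendix A draws on three sources. Its hybrid argument is an approximate version of Qiu and Singla's proof that weak negative regression implies submodular dominance [16]. Its shifting threshold is a form of sprinkled decoupling [14]. Its use of a partition with surface area $O(\sqrt r)$ in dimension $r$ is in the spirit of [13].

## 7 Conclusions

We showed that the code lengths of any distribution on sets can be made monotone and submodular at a small cost per item. With few positions, it follows that the best ratio for online assignment equals the fraction of the full entropy that the algorithm spends. For any number of positions, we determined the randomness needed for a constant ratio up to factors polylogarithmic in $K$.

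Two questions remain. One is to remove those factors. The other is to find how quickly the ratio decays when $K$ is large and $s\ll\log^2m$, where Theorem 4 gives only a decay polynomial in $s\log\log m/\log^2m$.

## References

[1] M. Adamczyk, R. Ueltzen, and J. Vondrák. Optimal universal sets for submodular functions. arXiv:2611.23637, 2026.

[2] M.-F. Balcan and N. Harvey. Learning submodular functions. In *STOC*, 2011.

[3] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2024.

[4] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. In *IPCO*, 2007.

[5] C. Chekuri, R. Ueltzen, and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions. arXiv:2609.19528, 2026.

[6] F. Chierichetti, A. Dasgupta, and R. Kumar. On additive approximate submodularity. *Theoretical Computer Science*, 2022.

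[7] S. Dobzinski and J. Vondrák. On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792, 2012.

[8] Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.

[9] D. Golovin, A. Krause, and M. Streeter. Online learning of assignments that maximize submodular functions. arXiv:0908.0772, 2009.

[10] D. Golovin, A. Krause, and M. Streeter. Online submodular maximization under a matroid constraint with application to learning assignments. arXiv:1407.1082, 2014.

[11] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 2000.

[12] N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. In *NeurIPS*, 2020.

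[13] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. In *FOCS*, 2008.

[14] S. Muirhead. A sprinkled decoupling inequality for Gaussian processes and applications. arXiv:2302.06309, 2023.

[15] A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 2000.

[16] F. Qiu and S. Singla. Submodular dominance and applications. arXiv:2207.04957, 2022.

[17] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[18] R. Yan and T. Gan. How much initial randomness does paging need? arXiv:2612.40597.

[19] Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities. *IEEE Transactions on Information Theory*, 1998.

## Appendix A: Proofs

We prove Lemma 9. Each position decodes a Gaussian vector to a label, and abstains when the decision is close.

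**Decoding.** Take a binary linear code of even length $r=O(\log(m/\varepsilon))$ with $M=2^{r/2}\ge m/\varepsilon$ codewords, whose distance and dual distance both exceed $r/10$. A random code has these properties for large $r$, since the binary entropy of $1/10$ is below $1/2$.

Write the codewords as unit vectors $v_1,\dots,v_M\in\{\pm r^{-1/2}\}^r$. Distinct vectors have inner product below $4/5$, and the coordinates of a uniformly random $v_a$ are $\lfloor r/10\rfloor$-wise independent and unbiased.

For $z\in\mathbb R^r$, rank the labels by $\langle v_a,z\rangle$. Let $\theta(z)$ be the gap between the winner and the runner-up. For $u>0$, let $R_u(z)$ consist of the winner if $\theta(z)>u$, and be empty otherwise.

Flipping coordinate signs according to a codeword preserves $\|z\|$ and $\theta(z)$, and these maps permute the labels transitively. So for a centered spherical Gaussian $Z$, the winner and the runner-up are each uniform, even conditionally on $\|Z\|$ and $\theta(Z)$.

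**Lemma 10.** *(a) If $Z\sim N(0,\mathrm{Id}_r)$ and $0<u\le1$, then $\mathbb P[\theta(Z)\le u]=O(u\sqrt r)$.*

*(b) Let $Z\sim N(0,\sigma^2\mathrm{Id}_r)$ with $\sigma\ge1/2$, let $\|w\|\le1/2$, and let $0<\delta<1/2$. There is an absolute constant $c_1$ such that, if $\Delta\ge c_1\|w\|\sqrt{\log(1/\delta)/r}$, then with probability at least $1-\delta$,*

$$R_{u+\Delta}(Z)\subseteq R_u(Z+w)\subseteq R_{u-\Delta}(Z)\quad\text{for all }u>\Delta.$$

*Proof.* (a) Let $Q_a$ be the cone on which $a$ wins, and put $t=5u$. On $Q_a+tv_a$, label $a$ wins by more than $u$. Translating the Gaussian density gives

$$\mathbb P[\theta(Z)>u]\ge\sum_a\mathbb E\big[\mathbf 1_{Z\in Q_a}e^{-t\langle v_a,Z\rangle-t^2/2}\big]\ge1-t\,\mathbb E\|Z\|-\frac{t^2}2.$$

The claim follows since $\mathbb E\|Z\|\le\sqrt r$.

(b) Let $a(t)$ and $b(t)$ be the winner and runner-up at $Z+tw$. Almost surely, the total variation of $\theta$ along the segment from $Z$ to $Z+w$ is

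$$X=\int_0^1|\langle v_{a(t)}-v_{b(t)},w\rangle|\,dt.$$

The winner can change only where $\theta=0$, so $X\le\Delta$ implies both inclusions.

Let $p=\lceil\ln(1/\delta)\rceil$. For uniform $a$, the $L^{2p}$ norm of $\langle v_a,w\rangle$ is $O(\|w\|\sqrt{p/r})$. This is Khintchine's inequality if $2p\le r/10$, and otherwise follows from $|\langle v_a,w\rangle|\le\|w\|$.

The likelihood ratio of $Z+tw$ to $Z$ has second moment $e^{t^2\|w\|^2/\sigma^2}\le e$. By Cauchy–Schwarz, $\langle v_{a(t)},w\rangle$ and $\langle v_{b(t)},w\rangle$ both have $L^p$ norm $O(\|w\|\sqrt{p/r})$. Minkowski's inequality gives the same bound for $X$. Finally, Markov's inequality gives $\mathbb P[X>e\|X\|_p]\le e^{-p}\le\delta$. □

**The construction.** For a small absolute constant $c>0$, put

$$u_0=\frac\varepsilon{\sqrt r},\qquad\gamma=\frac{c\,\varepsilon^{5/2}}{\sqrt{r\log(K/\varepsilon)}},\qquad d=\lceil4\gamma^{-2}\ln K\rceil.$$

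Fix unit vectors $y_1,\dots,y_K\in\mathbb R^d$ with $|\langle y_k,y_l\rangle|\le\gamma$ for $k\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

Draw an $r\times d$ standard Gaussian matrix $\Xi$ and an independent uniform $u\in[u_0,2u_0]$. Let $Z_k=\Xi y_k$, and let $R$ be the partial assignment that places $R_u(Z_k)$ in position $k$. We write $R^{-k}$, $R^{<k}$ and so on for restrictions to the indicated positions.

**Lemma 11.** *Fix a position $k$ and a label $a$. Let $g$ be a $[0,1]$-valued function of the assignment to the other positions, nonincreasing under inclusion. Then*

$$M\cdot\mathbb E\big[\mathbf 1_{(k,a)\in R}\;g(R^{-k})\big]\ge\mathbb E\,g(R^{-k})-O(\varepsilon).$$

*Proof.* The vectors $W_l=Z_l-\langle y_k,y_l\rangle Z_k$, for $l\ne k$, are jointly independent of $Z_k$. Each is a spherical Gaussian with coordinate variance at least $1/4$. Let $G(v)$ be the mean of $g$ when each position $l\ne k$ holds $R_v(W_l)$. Then $G$ is nondecreasing with values in $[0,1]$. Put $\bar G=\mathbb E\,G(u)$.

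Condition on $Z_k=z$ with $\|z\|\le\sqrt{r/\varepsilon}$. Each $Z_l$ is then $W_l$ plus a fixed vector of length at most $\gamma\sqrt{r/\varepsilon}$. By the choice of $\gamma$, Lemma 10(b) applies with $\delta=\varepsilon/K$ and $\Delta=\varepsilon u_0$. A union bound over $l$ gives

$$G(u-\Delta)-\varepsilon\le\mathbb E[g(R^{-k})\mid Z_k=z,\,u]\le G(u+\Delta)+\varepsilon.$$

Shifting $u$ by $\Delta$ changes the mean of $G(u)$ by at most $\Delta/u_0=\varepsilon$. Hence $\mathbb E[g(R^{-k})\mid Z_k=z]$ is within $2\varepsilon$ of $\bar G$. Since $\mathbb P[\|Z_k\|^2>r/\varepsilon]\le\varepsilon$, we also have $\mathbb E\,g(R^{-k})\le\bar G+3\varepsilon$.

Consider the event that $a$ wins at $Z_k$, that $\theta(Z_k)>2u_0$, and that $\|Z_k\|^2\le r/\varepsilon$. It depends only on $Z_k$ and implies $(k,a)\in R$. By symmetry and Lemma 10(a), its probability is $(1-O(\varepsilon))/M$. The left side of the lemma is therefore at least $\bar G-O(\varepsilon)$. □

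*Proof of Lemma 9.* Take $I$ independent of $R$, and replace its positions by those of $R$ one at a time. At step $k$, condition on $I^{>k}$. For each pair $x=(k,a)$, the marginal $f(x\mid R^{<k}\cup I^{>k})$ is nonincreasing in $R^{-k}$ and lies in $[0,f(x\mid I^{>k})]$. Apply Lemma 11 after rescaling, and sum over $a$. This gives

$$\mathbb E f(R^{\le k}\cup I^{>k})-\mathbb E f(R^{<k}\cup I^{\ge k})\ge-O(\varepsilon)\,\mathbb E\big[f(I^{\ge k})-f(I^{>k})\big].$$

Both sides telescope over $k$, so $\mathbb E f(R)\ge(1-O(\varepsilon))\mathbb E f(I)$.

It remains to reduce the support. Let $B=\sqrt{rd}+\sqrt{2\ln(KM/\varepsilon)}$. By Gaussian concentration, the Frobenius norm of $\Xi$ exceeds $B$ with probability at most $\varepsilon/(KM)$. Each singleton has value at most $M\,\mathbb E f(I)$, so every assignment has value at most $KM\,\mathbb E f(I)$. The exceptional event thus contributes at most $\varepsilon\,\mathbb E f(I)$ to $\mathbb E f(R)$.

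Fix a $(u_0/4)$-net of the Frobenius ball of radius $B$, with at most $(1+8B/u_0)^{rd}$ points. Round $\Xi$ to a nearest net point $\hat\Xi$. Let $\hat R$ place the winner at $\hat\Xi y_k$ in position $k$, breaking ties in a fixed order.

When $\Xi$ lies in the ball, rounding changes each $\langle v_a-v_b,Z_k\rangle$ by at most $u_0/2$. Every label in $R$ therefore still wins, so $\hat R\supseteq R$. Hence $\mathbb E f(\hat R)\ge(1-O(\varepsilon))\mathbb E f(I)$.

Finally, $r=O_\varepsilon(\log m)$ and $d=O_\varepsilon(r\log^2K)$. The logarithm of the size of the net is therefore $O_\varepsilon(\log^2m\log^2K\log\log(Km))$. □
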